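# Hardness and approximation schemes for feature selection in clustering with few centres

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Given $n$ units, $m$ features and $r$ cluster centres, the $q$-variable selection problem asks for $q$ features that minimise the total dissimilarity between the units and their nearest centres. Benati, García and Puerto proved it NP-complete when $r$ is unbounded and the dissimilarities are arbitrary. We show that it is NP-complete for two centres and binary data, and then study how well it can be approximated. For squared Euclidean, Manhattan and mismatch dissimilarities, a $(1+\varepsilon)$-approximate solution can be found deterministically in $n\,m^{O(r/\varepsilon^2)}$ operations. For arbitrary metrics or squared metrics, the exponent grows by a factor $O(\log^3 r)$. In the squared Euclidean case the exponent is essentially optimal: under the Satisfiability Hypothesis of Stearns and Hunt, it cannot be lowered to $O((r/\varepsilon^2)^{1-\beta})$ for any $\beta>0$, even for standardised data. In that case, the same upper and conditional lower bounds on the exponent hold when the centres are chosen together with the features.

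**KEYWORDS**
Cluster analysis; variable selection; computational complexity; approximation scheme; $q$-vars

## 1. Introduction

A data-set often contains variables that are unrelated to its group structure, and a clustering algorithm can be misled unless they are removed. Benati, García, and Puerto (2017) modelled this task as the $q$-variable selection problem: given tentative centres, keep the $q$ variables for which the units are closest to those centres. Their main theorem states that the problem is NP-complete. The reduction uses as many centres as variables, and its dissimilarities contain large penalties that are not derived from a data matrix. It leaves open the usual situation, in which there are few centres and the dissimilarities are distances. It also leaves open whether any algorithm can guarantee a nearly optimal solution. Three lines of research bear on these questions.

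The first concerns exact algorithms. Benati and García (2014) gave integer programming models in which variables and medians are chosen together. Bandyapadhyay, Fomin, Golovach, and Simonov (2021) studied categorical data with free centres. They showed that this problem is fixed-parameter tractable in the optimal cost when the alphabet and the number of clusters are fixed. They also showed that deciding whether the cost is zero is W[1]-hard in the number of clusters.

The second is dimension reduction. Cohen, Elder, Musco, Musco, and Persu (2015) proved that $O(r/\varepsilon^2)$ reweighted variables preserve the sum-of-squares cost of all partitions into $r$ clusters within a factor $1\pm\varepsilon$. Their aim is to imitate a known set of variables, whereas here the relevant set is unknown. The two tasks can be connected by enumerating small weighted samples of the unknown set, as Dahiya, Fomin, Panolan, and Simonov (2021) did for principal component analysis with outliers.

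The third concerns the running time of approximation schemes (see Marx, 2007). Without variable selection, $k$-means with $r$ clusters can be approximated in time $2^{\tilde O(r/\varepsilon)}$ times a fixed polynomial (Feldman, Monemizadeh, & Sohler, 2007). Karthik and Minzer (2026) proved a nearly matching conditional lower bound. That bound does not address the degree of the polynomial, which is where the cost of selecting variables appears.

In this paper, we first prove NP-completeness for two centres and binary data (Theorem 1). We then give a polynomial-time approximation scheme for every fixed $r$, provided that the dissimilarity on each variable is a metric or a squared metric (Theorem 2). Neither restriction can be dropped unless P = NP. For the usual dissimilarities, the degree of the polynomial is $O(r/\varepsilon^2)$. For squared Euclidean dissimilarities, we show that the degree must depend on $\varepsilon$ unless FPT = W[1], and that $r/\varepsilon^2$ is essentially the right degree under the Satisfiability Hypothesis (Theorem 3). To our knowledge, no approximation guarantee was previously available for this problem.

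The second part of the paper extends the scheme and the lower bounds to two models in which the centres are also decisions (Theorem 4).

## 2. Problem formulation

Let $U$, $V$ and $R$ be sets of $n$ units, $m\ge2$ variables and $r\ge 2$ centres. Let $d_{ijk}\ge0$ be the rational dissimilarity between unit $i$ and centre $k$ on variable $j$, and let $1\le q\le m$. For $Q\subseteq V$, put

$$d_{ik}(Q)=\sum_{j\in Q}d_{ijk},\qquad D(Q)=\sum_{i\in U}\min_{k\in R}d_{ik}(Q),\qquad D^*=\min_{|Q|=q}D(Q).$$

The length of the input is denoted by $N$. We distinguish four classes of instances, each contained in the previous one:

- *Metric:* $d_{ijk}=\rho_j(i,k)^2$, where each $\rho_j$ is a pseudometric on $U\cup R$. The square root of a metric is a metric, so unsquared distances are included.
- *Euclidean:* each $\rho_j$ is induced by a map from $U\cup R$ to a Euclidean space $H_j$.
- *Numeric:* $d_{ijk}=(s_{ij}-c_{kj})^2$ for given data $s_{ij}$ and centres $c_{kj}$.
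- *Standard:* the instance is numeric, all variables have the same positive variance, and the centres are the means of the classes of a partition of $U$.

Mismatch dissimilarities are Euclidean: map the categories to orthogonal vectors of length $1/\sqrt2$. So are the Manhattan dissimilarities $|s_{ij}-c_{kj}|$: map a value $s$ to the indicator of $[s_0,s]$ in $L^2$, where $s_0$ is the least value that occurs. Standard instances are the setting of Theorem 2 of Benati et al. (2017). For them, passing to $z$-scores multiplies all dissimilarities by one constant.

The first result relates two decision problems.

**[$q$-variable selection]:** Given an instance and a number $\alpha$, is $D^*\le\alpha$?

**[Clique]:** Given a graph and an integer $\kappa$, are there $\kappa$ pairwise adjacent vertices?

Clique is NP-complete (Karp, 1972) and W[1]-hard with parameter $\kappa$ (Downey & Fellows, 1995). We may assume that the graph has an edge and at least $\kappa\ge4$ vertices.

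**Theorem 1:** *The $q$-variable selection problem is NP-complete for numeric instances with $r=2$, even if all data and centres have entries in $\{0,1\}$ and every variable has mean $1/2$.*

*Proof:* Membership in NP is clear. Take an instance of Clique with edge set $\mathcal E$, and let $M=\kappa|\mathcal E|$. There is one variable for each vertex, and there are $\kappa-3$ auxiliary variables. Let $q=2\kappa-3$. The centres are the all-zero and all-one vectors, and the units are:

- for each edge, a unit with ones exactly on its two ends and on the auxiliary variables;
- for each vertex $v$, $M-\deg v$ units with a single one, on $v$;
- the complement of each of these units.

Every variable has mean $1/2$. A unit with $w$ ones in $Q$ costs $\min\{w,q-w\}$, and so does its complement. Define $\alpha$ by

$$\alpha/2=M\kappa+(\kappa-3)|\mathcal E|-\tbinom{\kappa}{2}.$$

A feasible $Q$ contains at least $\kappa$ vertices. If it contains more, the vertex units alone give $D(Q)/2\ge M(\kappa+1)-2|\mathcal E|>\alpha/2$.

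Otherwise $Q$ contains all the auxiliary variables. An edge unit then costs $\kappa-3$ if neither end is in $Q$, and $\kappa-2$ if one or both are. If $e(Q)$ edges lie inside $Q$, then $\sum_{v\in Q}\deg v-e(Q)$ edges meet $Q$. Hence

$$D(Q)/2=M\kappa+(\kappa-3)|\mathcal E|-e(Q).$$

This is at most $\alpha/2$ exactly when the vertices in $Q$ form a clique. □

A multiplicative approximation must recognise instances with $D^*=0$. The next observation therefore shows that, unless P = NP, no polynomial-time guarantee is possible if either the metric assumption or the bound on $r$ is dropped. Part (b) is the analogue for given centres of the zero-cost hardness result of Bandyapadhyay et al. (2021).

**Proposition 1:** *Deciding whether $D^*=0$ is NP-hard (a) for $r=2$ and arbitrary dissimilarities, and (b) for binary numeric instances with unbounded $r$.*

*Proof:* We reduce from the question of whether a graph has an independent set of size $q$.

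(a) The variables are the vertices. Each edge $i=\{v,v'\}$ is a unit with $d_{iv1}=d_{iv'2}=1$ and all other entries zero. Then $D(Q)$ counts the edges inside $Q$.

(b) The variables are the pairs $(a,v)$, where $1\le a\le q$ and $v$ is a vertex. Pairs with the same $a$ form a block. The centres are zero and the indicators of the blocks. Each vertex or edge $i$ is a unit, with a one on $(a,v)$ exactly when $v$ equals $i$ or is an end of $i$.

An independent set $\{v_1,\dots,v_q\}$ gives the zero-cost solution $\{(a,v_a):1\le a\le q\}$. Conversely, let $D(Q)=0$. Centres are constant on blocks, so the vertex units force $Q$ to have one variable in each block. No centre has ones in two blocks, so the corresponding vertices are distinct and non-adjacent. □

### 2.1. An approximation scheme for variable selection

The $q$-vars heuristic of Benati et al. (2017) alternates between assigning the units and choosing the best variables for that assignment. We show that one such iteration is enough if it starts from suitable weights on a few variables. For $0<\varepsilon\le1$, let

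$$\eta=\frac1{\lceil48/\varepsilon\rceil},\qquad \tau=2\lceil\log_2r\rceil+1,\qquad S=2r\tau^2.$$

Let $t=144r/\eta^2$ for Euclidean instances, and $t=\lceil32S(1+\ln 2r)/\eta^2\rceil$ for other metric instances. A *seed* is a vector $w\in\{0,1,\dots,4q/\eta\}^V$ with at most $t$ non-zero entries.

**The Seeded $q$-vars Algorithm:**

- Initialisation: If $m<t$, enumerate all sets of $q$ variables and return the best.
- Repeat for every seed $w$:
  - Step 1: Assign each unit $i$ to a centre $l(i)$ that minimises $\sum_jw_jd_{ijl}$.
  - Step 2: Let $Q_w$ consist of $q$ variables with the smallest values of $\sum_id_{i,j,l(i)}$.
- Step 3: Return the set $Q_w$ with the smallest $D(Q_w)$.

The algorithm reads only the numbers $d_{ijk}$. The pseudometrics are needed only in the analysis.

Fix a set $Q$ of $q$ variables. Let $k(i)$ be a nearest centre to $i$ on $Q$, and define

$$a_i=\sqrt{d_{i,k(i)}(Q)},\qquad \rho(k,l)=\Big(\sum_{j\in Q}\rho_j(k,l)^2\Big)^{1/2},\qquad y_{ijl}=d_{ijl}-d_{i,j,k(i)}-\rho_j(k(i),l)^2 .$$

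Then $\sum_ia_i^2=D(Q)$, and $\rho$ is a pseudometric on $R$. The triangle and Cauchy–Schwarz inequalities give

$$|y_{ijl}|\le2\rho_j(i,k(i))\,\rho_j(k(i),l),\qquad \sum_{j\in Q}|y_{ijl}|\le2a_i\,\rho(k(i),l).\tag{1}$$

Call a non-negative vector $u\in\mathbb R^Q$ *$\eta$-accurate* if there are numbers $e_i\ge0$ with $\sum_ie_i^2\le\eta^2D(Q)$ such that

$$\Big|\sum_{j\in Q}(u_j-1)\rho_j(k,l)^2\Big|\le\eta\,\rho(k,l)^2\qquad\forall k,\ \forall l,\tag{2}$$

$$\Big|\sum_{j\in Q}(u_j-1)y_{ijl}\Big|\le2e_i\,\rho(k(i),l)\qquad\forall i,\ \forall l.\tag{3}$$

**Lemma 1:** *In a metric instance, let $u$ be $\eta$-accurate. Put $w_j=\lceil u_j/\eta\rceil$ on $Q$ and $w_j=0$ elsewhere. Then the assignment of Step 1 satisfies $\sum_id_{i,l(i)}(Q)\le(1+48\eta)D(Q)$.*

*Proof:* On $Q$ we have $0\le\eta w_j-u_j\le\eta$. By (1), the vector $\eta w$ is therefore $\theta$-accurate with $\theta=2\eta\le1/3$, using the numbers $e_i'=e_i+\eta a_i$.

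Fix $i$, and write $l=l(i)$ and $\rho=\rho(k(i),l)$. The excess cost of $i$ is

$$X_i=d_{il}(Q)-a_i^2=\sum_{j\in Q}\big(\rho_j(k(i),l)^2+y_{ijl}\big).$$

By the choice of $l$, the same sum weighted by $\eta w_j$ is at most zero. Hence (1)–(3) imply

$$\rho^2-2a_i\rho\le X_i\le\theta\rho^2+2e_i'\rho .$$

It follows that $\rho\le3(a_i+e'_i)$, and so $X_i\le9\theta(a_i+e_i')^2+6e_i'(a_i+e_i')$. Summing and applying Cauchy–Schwarz,

$$\sum_iX_i\le\big(9\theta(1+\theta)^2+6\theta(1+\theta)\big)D(Q)\le24\,\theta D(Q).\qquad\square$$

It remains to show that sparse accurate vectors exist. For Euclidean instances we use the barrier method of Batson, Spielman, and Srivastava (2012), with random steps as in Lee and Sun (2015). De Carli Silva, Harvey, and Sato (2016) extended that method to summands of arbitrary rank. We add a term to the potential in order to control (3).

**Lemma 2:** *A Euclidean instance has an $\eta$-accurate vector with at most $t=144r/\eta^2$ non-zero entries, each at most $4q$.*

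*Proof:* Represent units and centres by vectors $x_i,c_k\in\bigoplus_{j\in Q}H_j$. Let $\mathcal L$ be the span of the differences $c_l-c_k$, so that $\dim\mathcal L<r$. If $\mathcal L=\{0\}$, take $u=0$. Otherwise let $\Pi$ and $\Pi_j$ be the orthogonal projections onto $\mathcal L$ and $H_j$, and define

$$B_j=\Pi\Pi_j|_{\mathcal L},\qquad g_j=\big(\Pi\Pi_j(x_i-c_{k(i)})\big)_{i\in U}\in\mathcal L^n .$$

The operators $B_j$ are positive semidefinite and sum to the identity $I$. Since $\|\Pi\Pi_j\|^2=\|B_j\|\le\operatorname{tr}B_j$,

$$\|g_j\|^2\le\operatorname{tr}(B_j)\sum_id_{i,j,k(i)}.\tag{4}$$

Moreover, $\rho_j(k,l)^2=\langle c_l-c_k,B_j(c_l-c_k)\rangle$ and $y_{ijl}=-2\langle(g_j)_i,c_l-c_{k(i)}\rangle$. It is therefore enough to obtain

$$\Big\|\sum_ju_jB_j-I\Big\|\le\eta,\qquad\Big\|\sum_j(u_j-1)g_j\Big\|^2\le\eta^2D(Q).\tag{5}$$

Put $\zeta=\eta/3$, $\lambda=16r/\zeta$, and $\theta_\sigma=1/(1+\sigma\zeta)$ for $\sigma=\pm1$. Starting from $v=0$, we increase one entry of $v\in\mathbb R^Q$ in each of $t$ steps. After $s$ steps, let

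$$Y_\sigma=\lambda I+\sigma\Big(\sum_jv_jB_j-s\theta_\sigma I\Big),\qquad G=\sum_j(v_j-s)g_j,$$

$$\Phi=\operatorname{tr}Y_{1}^{-1}+\operatorname{tr}Y_{-1}^{-1}+\frac{\zeta\|G\|^2}{32rtD(Q)}.$$

If $D(Q)=0$, all $g_j$ vanish and the last term is omitted. We maintain that both $Y_\sigma$ are positive definite and that $\Phi\le(\zeta/8)(1+s/t)$. This holds for $s=0$.

Suppose that it holds for some $s<t$. Then $Y_\sigma\succeq(4/\zeta)I$, so $Z_\sigma=Y_\sigma-\sigma\theta_\sigma I$ satisfies $Z_\sigma\succeq Y_\sigma/2$. Thus $\sum_\sigma\operatorname{tr}Z_\sigma^{-1}\le\zeta/2$, and there is a probability vector $p$ on $Q$ with

$$p_j\ge\frac1\zeta\sum_\sigma\operatorname{tr}(Z_\sigma^{-1}B_j)+\frac{\operatorname{tr}B_j}{4r}+\frac1{4q}.$$

Draw $j$ according to $p$ and add $1/p_j$ to $v_j$. The new matrices are $Y_\sigma'=Z_\sigma+\sigma B_j/p_j$. The eigenvalues of $Z_\sigma^{-1/2}B_jZ_\sigma^{-1/2}/p_j$ lie in $[0,\zeta]$, so $Y'_\sigma$ is positive definite. On that interval, convexity gives $(1+\sigma x)^{-1}\le1-\sigma\theta_\sigma x$. As $\mathbb E[B_j/p_j]=I$,

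$$\mathbb E\operatorname{tr}(Y_\sigma')^{-1}\le\operatorname{tr}Z_\sigma^{-1}-\sigma\theta_\sigma\operatorname{tr}Z_\sigma^{-2}\le\operatorname{tr}(Z_\sigma+\sigma\theta_\sigma I)^{-1}=\operatorname{tr}Y_\sigma^{-1}.$$

The second inequality is the tangent bound for $1/x$, applied to each eigenvalue.

The increment of $G$ is $g_j/p_j-\sum_{j'}g_{j'}$. It has mean zero, and by (4) its second moment is at most $\sum_j\|g_j\|^2/p_j\le4rD(Q)$. The expected increase of $\Phi$ is thus at most $\zeta/(8t)$, and some choice of $j$ preserves the invariant.

After $t$ steps, put $u=v/t$. This vector has at most $t$ non-zero entries, each at most $4q$. Since $\lambda/t=\zeta$ and both $Y_\sigma$ are positive definite,

$$(1-2\zeta)I\preceq(\theta_1-\zeta)I\preceq\sum_ju_jB_j\preceq(\theta_{-1}+\zeta)I\preceq(1+3\zeta)I.$$

Finally, $\Phi\le\zeta/4$ gives $\|G/t\|^2\le8rD(Q)/t\le\eta^2D(Q)$. This proves (5). □

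For general metrics we use sensitivity sampling (Langberg & Schulman, 2010). The sampling probabilities are bounded through a spanner, a device also used in graph sparsification (Kapralov & Panigrahy, 2012). We need the following case of a theorem of Althöfer, Das, Dobkin, Joseph, and Soares (1993): on any metric space with at most $r$ points, there is a graph with at most $2r$ edges in which every two points are joined by a path of length at most $\tau$ times their distance.

**Lemma 3:** *A metric instance has an $\eta$-accurate vector with at most $t=\lceil32S(1+\ln2r)/\eta^2\rceil$ non-zero entries, each at most $2q$.*

*Proof:* Conditions (2) and (3) are automatic for pairs of centres at $\rho$-distance zero. Identify such centres, and take $u=0$ if only one remains. Otherwise let $\phi_j=\max_{k\ne l}\rho_j(k,l)^2/\rho(k,l)^2$, and take the above graph for $\rho$. The triangle inequality for $\rho_j$ along its paths gives

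$$\phi_j\le\tau^2\max_f\frac{\rho_j(f)^2}{\rho(f)^2}\le\tau^2\sum_f\frac{\rho_j(f)^2}{\rho(f)^2},$$

where $f$ ranges over the edges. Hence $\sum_{j\in Q}\phi_j\le S$, and there is a probability vector with $p_j\ge\phi_j/(2S)+1/(2q)$. Draw $j_1,\dots,j_t$ independently from $p$. Let $u_j$ be the number of draws equal to $j$, divided by $tp_j$. Then $u_j\le2q$.

For fixed $k\ne l$, the variables $\rho_{j_s}(k,l)^2/(p_{j_s}\rho(k,l)^2)$ have mean one and lie in $[0,2S]$. By the Chernoff and union bounds, (2) fails with probability at most $r^2\exp(-\eta^2t/(6S))<1/2$.

Now fix $i$, and let $e_i$ be the least non-negative number satisfying (3). For $l\ne k(i)$, put $f_l(j)=y_{ijl}/(2tp_j\rho(k(i),l))$. Then

$$e_i=\max_l\Big|\sum_s\big(f_l(j_s)-\mathbb Ef_l(j_s)\big)\Big|.$$

By (1), for every $l$,

$$\sum_sf_l(j_s)^2\le T:=\sum_s\frac{2S\,d_{i,j_s,k(i)}}{t^2p_{j_s}},\qquad\text{and}\qquad\mathbb ET=\frac{2Sa_i^2}{t}.$$

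Let $\xi_s$ be independent uniform signs, and let $W=\max_l(\sum_s\xi_sf_l(j_s))^2$. The symmetrisation inequality gives $\mathbb Ee_i^2\le4\,\mathbb EW$ (Ledoux & Talagrand, 1991, Lemma 6.3). Given the draws, Hoeffding's inequality yields $\Pr(W>x)\le\min\{1,2r\exp(-x/(2T))\}$, with $W=0$ if $T=0$. Integrating, the conditional mean of $W$ is at most $2T(1+\ln2r)$. Therefore

$$\mathbb Ee_i^2\le16S(1+\ln2r)\,a_i^2/t\le\eta^2a_i^2/2.$$

By Markov's inequality, $\sum_ie_i^2>\eta^2D(Q)$ has probability at most $1/2$. Some outcome thus satisfies all the requirements. □

**Theorem 2:** *For metric instances and $0<\varepsilon\le1$, Seeded $q$-vars returns $q$ variables of cost at most $(1+\varepsilon)D^*$. It uses $n\,m^{O(r/\varepsilon^2)}$ arithmetic operations on Euclidean instances, and $n\,m^{O(r\log^3r/\varepsilon^2)}$ on general metric instances.*

*Proof:* If $m<t$, the algorithm is exact and examines at most $2^t$ sets. Otherwise $1/\eta\le t\le m$, so there are at most $(1+4mq/\eta)^t\le(5m^3)^t$ seeds. Each set or seed takes $O(nmr+m\log m)$ operations.

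Let $Q$ be optimal. Lemma 2 or Lemma 3 supplies a vector $u$ whose rounding $w$ in Lemma 1 is a seed. By Step 2 and Lemma 1,

$$D(Q_w)\le\sum_id_{i,l(i)}(Q_w)\le\sum_id_{i,l(i)}(Q)\le(1+\varepsilon)D^*.\qquad\square$$

### 2.2. Variable selection and covering

A *cover system* consists of a non-empty ground set $E$ and $K$ non-empty lists of subsets of $E$. Every listed set has $b=|E|/K$ elements, and the union of each list has at most $2b$ elements. The system is *perfect* if one set can be chosen from each list so as to partition $E$. For $0<\gamma\le1$, it is *$\gamma$-deficient* if any $K$ entries, not necessarily from different lists, leave at least $\gamma|E|$ elements uncovered.

The next lemma is the source of the exponent $r/\varepsilon^2$. It makes each non-zero centre responsible for $h$ lists, while the gap shrinks only by a factor of order $\sqrt h$.

**Lemma 4:** *Let a cover system have $K=(r-1)h$ lists, with $h$ an integer, and let $L=\lceil\sqrt h\rceil$. In polynomial time one can construct a standard instance with integer data, $r$ centres and $q=K$, together with a polynomially bounded integer $\alpha\ge1$, such that:*

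- *if the system is perfect, then $D^*\le\alpha$;*
- *if it is $\gamma$-deficient, then $D^*\ge(1+\gamma/(10L))\,\alpha$.*

*Proof:* There is one variable $j$ for each entry $S_j$ of the lists. Grouping the lists $h$ at a time divides the variables into blocks $V_1,\dots,V_{r-1}$. Let $B=\min\{2h,K\}\,b$. For each block $a$, choose $E_a\subseteq E$ of size exactly $B$ that contains every $S_j$ with $j\in V_a$. The centres are $c_0=0$ and $c_a=2\cdot\mathbf 1_{V_a}$ for $1\le a<r$.

Choose $P=2^p$ with $m<P\le2m$, and distinct non-zero vectors $z_j\in\{0,1\}^p$. For uniform $\omega\in\{0,1\}^p$, the signs $\xi_j(\omega)=(-1)^{\langle z_j,\omega\rangle}$ are uniform and pairwise independent. The units are:

- for each $e\in E$ and each $\omega$, a *test unit*, with value $\mathbf 1[e\in E_a]+L\xi_j(\omega)\mathbf 1[e\in S_j]$ on $j\in V_a$;
- for each $e\in E$ and each $\omega$, a *balancing unit*, with value $-\mathbf 1[e\in E_a]$ on $j\in V_a$;
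- one unit equal to $c_a$, for each $a\ge1$.

The test and balancing units together have mean $c_0$, and each other centre is the mean of a singleton. Every variable has sum $2$ and sum of squares $P(2B+L^2b)+4$, and none is constant. The instance is therefore standard.

For $|Q|=K$, expanding the squares shows that a unit with values $s_j$ costs

$$\sum_{j\in Q}s_j^2-4\max\Big\{0,\ \max_{a\ge1}\sum_{j\in Q\cap V_a}(s_j-1)\Big\}.\tag{6}$$

The outer maximum is zero for a balancing unit. It is $|Q\cap V_a|$ for the unit $c_a$, and these numbers sum to $K$. For a test unit, blocks with $e\notin E_a$ have non-positive sums and contain no set covering $e$. Hence the average of the maximum over $\omega$ is $LG_e$, where

$$G_e=\mathbb E_\omega\max\Big\{0,\ \max_{a\ge1}\sum_{j\in Q\cap V_a:\ e\in S_j}\xi_j(\omega)\Big\}.$$

Summing (6) over the units gives

$$D(Q)=P|E|\,(2B/b+L^2)-4LP\sum_{e\in E}G_e.\tag{7}$$

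Let $t_e$ be the number of $j\in Q$ with $e\in S_j$. A single such variable gives $G_e=1/2$. Two give $1/2$ if they are in the same block, and $3/4$ otherwise. The function $v\mapsto\max\{0,\max_av_a\}$ is subadditive. Splitting the $t_e$ variables into pairs and at most one singleton therefore yields

$$G_e\le\frac{t_e}2-\frac14\Big\lfloor\frac{t_e}2\Big\rfloor\le\frac{t_e}2-\frac{\max\{t_e-1,0\}}8 .\tag{8}$$

Since $\sum_et_e=Kb=|E|$, the sum of $\max\{t_e-1,0\}$ over $e$ equals the number of uncovered elements.

Put $A=2B/b+L^2-2L$ and $\alpha=P|E|A$. From $2h\le2B/b\le4h$ we get $1\le A\le5L^2$. A partition of $E$ has all $t_e=1$, and then (7) gives $D(Q)=\alpha$. In a $\gamma$-deficient system, (7) and (8) give, for every $Q$,

$$D(Q)\ge\alpha+P|E|L\gamma/2\ge\big(1+\gamma/(10L)\big)\alpha.\qquad\square$$

### 2.3. Lower bounds on the running time

The Satisfiability Hypothesis (SH) of Stearns and Hunt (1990) states that, for every $\beta>0$, satisfiability of CNF formulas of length $s$ cannot be decided deterministically in time $O(2^{s^{1-\beta}})$. We do not use the stronger Exponential Time Hypothesis. The algorithms announced in 2026 that refute the latter are consistent with SH (see MIT Hardness Group, 2026). Our reduction starts from the following problem.

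**[Gap 3-SAT]:** A formula has $M$ clauses of three literals each, with repetitions allowed, and each Boolean variable occurs at most $\Delta$ times. Distinguish the case in which it is satisfiable from the case in which every assignment violates at least $\gamma_0M$ clauses.

There are a constant $\Delta$ and a rational $\gamma_0\in(0,1)$ such that, under SH, this problem has no $2^{O(M^{1-\beta})}$ algorithm for any $\beta>0$. Without the occurrence bound, this follows from the nearly linear PCP theorem of Dinur (2007); see MIT Hardness Group (2026, Corollary 5.1), where the observation is credited to Manurangsi. The linear-size reduction of Papadimitriou and Yannakakis (1991) bounds the occurrences. Put $\gamma^*=\gamma_0/(84\Delta)$.

The cover systems below encode agreement by complementary sets, a standard device (see Feige, 1998). We give the details because Lemma 4 needs exact set sizes.

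**Lemma 5:**

*(a) From an instance of Clique, one can construct in polynomial time a cover system with $K=\binom\kappa2$ lists. It is perfect if there is a $\kappa$-clique, and $1/(10K)$-deficient otherwise.*

*(b) From an instance of Gap 3-SAT and an integer $1\le K\le M$, one can in time $2^{O(M/K)}M^{O(1)}$ either recognise that the formula is unsatisfiable or construct a cover system with $K$ lists. This system is perfect in the satisfiable case and $\gamma^*$-deficient in the other.*

*Proof:* Both parts use one construction. There are $K$ groups, joined by directed *links*. Each group has $\ell$ link ends, $\mu$ private elements and a non-empty list of *labels*. A label gives a bit to each link end at its group, and gives equal bits to the two ends of a loop.

The ground set consists of the private elements and the pairs $(f,0),(f,1)$ for every link $f$. The set of a label contains:

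- the private elements of its group;
- the pair $(f,x)$, whenever it gives bit $x$ to the tail of $f$;
- the pair $(f,1-x)$, whenever it gives bit $x$ to the head of $f$.

Every set has $b=\mu+\ell$ elements, $|E|=Kb$, and the union of a list has at most $\mu+2\ell\le2b$ elements. If one label per group is chosen and the two bits agree on every link, the sets partition $E$.

For an arbitrary choice of $K$ labels, let $K_0$ count the groups with no chosen label. Let $K_1$ count the links whose end groups each have exactly one chosen label and whose two bits differ. Each such link has an uncovered pair. Thus at least $\mu K_0+K_1$ elements are uncovered.

(a) Give the vertices distinct Hadamard codewords of length $H$, the least power of two not below the number of vertices. Any two codewords differ in $H/2$ positions. The groups are the two-element subsets of $\{1,\dots,\kappa\}$, and a label maps the two indices bijectively to the ends of an edge.

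For each index $a$, order the groups containing $a$ cyclically, and put $H$ links from each to the next. At both ends, these links carry the codeword of the vertex assigned to $a$. Thus $\ell=4H$. Take $\mu=H$, so that $|E|=5HK$.

A clique gives labels that agree on all links. If there is no clique, then either $K_0\ge1$, or every group has one label and two consecutive groups assign different vertices to a common index. In both cases, at least $H/2=|E|/(10K)$ elements are uncovered.

(b) Let $\mu=\lceil M/K\rceil$. Add clauses on fresh Boolean variables until there are $\mu K\le2M$ clauses, and divide them into $K$ groups of size $\mu$. A label is an assignment to the Boolean variables of a group that satisfies its clauses. Each group has at most $2^{3\mu}$ labels. If some group has none, the formula is unsatisfiable.

Order the occurrences of each Boolean variable cyclically, and put a link from each occurrence to the next. Its ends carry the value of that variable. Thus $\ell=6\mu$ and $|E|=7\mu K\le14M$. A satisfying assignment gives labels that agree on all links.

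Now choose any $K$ labels. At most $K_0$ groups have two or more chosen labels. Call a Boolean variable *bad* if it occurs in a group without exactly one chosen label, or if one of its links is counted by $K_1$. There are at most $6\mu K_0+K_1$ bad variables. Every other variable receives a single value, and these values satisfy all clauses that contain no bad variable. In the unsatisfiable case, therefore, $\gamma_0M\le\Delta(6\mu K_0+K_1)$. The number of uncovered elements is then at least $\gamma_0M/(6\Delta)\ge\gamma^*|E|$. □

To cover the different ways in which $r$ and $1/\varepsilon$ can grow, let $r(x)$ be any integer function, computable in time polynomial in $x$, with $2\le r(x)\le x+1$ for all large integers $x$. Put

$$\varepsilon(x)=\frac{\gamma^*}{20\big\lceil\sqrt{x/(r(x)-1)}\,\big\rceil}.\tag{9}$$

**Theorem 3:** *The following statements hold for $q$-variable selection on standard instances.*

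*(a) For $r=2$, the problem is NP-hard. It has no fully polynomial approximation scheme unless P = NP. Unless FPT = W[1], it has no $(1+\varepsilon)$-approximation algorithm with running time $f(\varepsilon)N^{O(1)}$ for any computable $f$.*

*(b) Under SH, there are no constants $C>0$ and $0<\beta<1$ for which a deterministic $(1+\varepsilon)$-approximation algorithm runs in time*

$$2^{(r/\varepsilon)^C}\,N^{C(r/\varepsilon^2)^{1-\beta}}.$$

*This remains true if the algorithm need only handle the pairs $(r(x),\varepsilon(x))$ of any one family (9).*

*Proof:* With $\varepsilon=\gamma/(20L)$, the two cases of Lemma 4 are $D^*\le\alpha$ and $D^*\ge(1+2\varepsilon)\alpha$. A $(1+\varepsilon)$-approximation distinguishes them.

(a) Apply Lemma 5(a), and then Lemma 4 with $r=2$ and $h=K$. The reduction takes polynomial time. The required precision satisfies $1/\varepsilon=200K\lceil\sqrt K\rceil$, which depends only on $\kappa$ and is polynomially bounded in it. All three claims follow from the hardness of Clique.

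(b) Suppose that such an algorithm exists. We may take $C$ to be a positive integer. Given a Gap 3-SAT formula with $M$ large, put

$$x=\lceil M^{1/(2C)}\rceil,\qquad r=r(x),\qquad L=\big\lceil\sqrt{x/(r-1)}\,\big\rceil,\qquad K=(r-1)L^2 .$$

Then $x\le K\le4x\le M$. Also, $\varepsilon=\varepsilon(x)=\gamma^*/(20L)$ satisfies $r/\varepsilon^2=\Theta(x)$.

Apply Lemma 5(b), and then Lemma 4 with $h=L^2$. Since $x=O(\sqrt M)$, the construction time and the instance length are $2^{O(M/x)}$. The algorithm then decides the Gap 3-SAT instance, and the logarithm of the total time is

$$O\big(x^C+x^{1-\beta}M/x\big)=O\big(M^{1-\beta/(2C)}\big).$$

This contradicts SH. □

Taking $r(x)$ constant shows that, under SH, time $N^{O(1/\varepsilon^{2-\beta})}$ is impossible for each fixed $r\ge2$. Taking $r(x)=x+1$ excludes time $N^{O(r^{1-\beta})}$ at the fixed precision $\gamma^*/20$. The intermediate choices show that the two factors multiply. For example, an exponent $O(r+1/\varepsilon^2)$ is also excluded.

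## 3. Choosing centres and variables together

We now let the centres be decisions, and consider two models. The first is that of Benati and García (2014). The second uses the $k$-means objective, as in Brusco (2004).

**[Median model]:** Given dissimilarities $d_{ijk}$ for $i,k\in U$, choose $q$ variables and at most $r$ units as centres so as to minimise $D(Q)$.

**[Means model]:** Given numeric data, choose $q$ variables and at most $r$ arbitrary points as centres so as to minimise $D(Q)$.

The means model is equivalent to minimising the within-cluster sum of squares on the selected variables. For this model, enumerating the sketches of Cohen et al. (2015) offers another route to an approximation scheme, so the main new point is the lower bound.

**Theorem 4:**

*(a) Let $0<\varepsilon\le1$. The median model has a deterministic $(1+\varepsilon)$-approximation using $n^{r+1}m^{O(r/\varepsilon^2)}$ operations on Euclidean instances, and $n^{r+1}m^{O(r\log^3r/\varepsilon^2)}$ on metric instances. The means model has one using $n^{O(r/\varepsilon)}m^{O(r/\varepsilon^2)}$ operations.*

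*(b) The conclusions of Theorem 3 hold for both models on numeric data (not necessarily standardised), under the same complexity assumptions.*

*Proof:* (a) For the median model, apply Theorem 2 to each of the $n^r$ tuples of units.

For the means model, we use the sampling identity of Inaba, Katoh, and Imai (1994). If the mean of a cluster is replaced by the mean of $s$ independent uniform samples from it, the expected sum of squares is multiplied by $1+1/s$. Take $s=\lceil3/\varepsilon\rceil$, and apply this identity to the optimal clusters on the optimal variables. Some $r$ sample means then give a cost within a factor $1+\varepsilon/3$ of the optimum.

Enumerate the $n^{rs}$ choices of samples, compute their means on all variables, and apply Theorem 2 with precision $\varepsilon/3$. The best solution found is within a factor $(1+\varepsilon/3)^2\le1+\varepsilon$ of the optimum.

(b) Take an instance from Lemma 4, with $n$ units and gap $\delta=\gamma/(10L)\le1/10$. It suffices to transform it, in time polynomial in its length and $1/\delta$, so that a $(1+\delta/2)$-approximation in either model distinguishes the two cases. The proof of Theorem 3 then applies unchanged. Put

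$$\nu=\frac1{\lceil20rnq/\delta\rceil},\qquad c_k'=c_k+k\nu\mathbf 1\quad(0\le k<r),$$

and add $9\alpha/\nu^2$ units equal to each $c'_k$. The $c_k$ have integer entries and $r\nu\le1/2$. Hence any two of the points $c'_k$ differ by at least $\nu$ on every variable.

Fix $Q$ and measure Euclidean distances on $Q$. By Minkowski's inequality, moving each centre by at most $r\nu\sqrt q$ changes the square root of the cost of the original units by at most

$$r\nu\sqrt{nq}\le(\delta/20)\sqrt\alpha.\tag{10}$$

If $D^*\le\alpha$, choose the centres $c'_k$, which are admissible in both models. The added units cost nothing, so by (10) the optimum is at most $(1+\delta/20)^2\alpha$.

Suppose instead that $D^*\ge(1+\delta)\alpha$, and consider a solution of cost at most $2\alpha$. Each $c'_k$ has a chosen centre at squared distance at most $2\nu^2/9<\nu^2/4$. These $r$ centres are distinct, so they are all the chosen centres. The one near $c'_k$ is within $r\nu\sqrt q$ of $c_k$. By (10), the cost is at least

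$$\big(\sqrt{1+\delta}-\delta/20\big)^2\alpha\ge(1+2\delta/5)^2\alpha.$$

Solutions of cost above $2\alpha$ satisfy this bound too. Since $(1+2\delta/5)^2>(1+\delta/2)(1+\delta/20)^2$, the two cases are distinguished. □

## 4. Conclusions

The $q$-variable selection problem is NP-complete already for two centres and binary data, but its metric instances admit an approximation scheme for every fixed number of centres. For squared Euclidean dissimilarities, the scheme has degree $O(r/\varepsilon^2)$, and under SH no smaller power of $r/\varepsilon^2$ suffices. This holds whether the centres are given or chosen. Ordinary $k$-means has approximation schemes of fixed degree, so the growth of the degree is caused by the selection of variables.

The scheme is of theoretical interest, as its constants are too large for direct use. Whether a few weighted seeds improve on the random restarts of $q$-vars is a question for computational study. Two theoretical questions also remain. The first is whether the factor $\log^3r$ is needed for general metrics. The second is whether a smaller exponent is possible for Manhattan distances or binary data, which Theorem 3 does not cover.

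## References

Althöfer, I., Das, G., Dobkin, D., Joseph, D., & Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete & Computational Geometry, 9*, 81–100.

Bandyapadhyay, S., Fomin, F. V., Golovach, P. A., & Simonov, K. (2021). Parameterized complexity of feature selection for categorical data clustering. In *Proceedings of MFCS 2021*. arXiv:2105.03753.

Batson, J., Spielman, D. A., & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing, 41*, 1704–1721.

Benati, S., & García, S. (2014). A mixed integer linear model for clustering with variable selection. *Computers and Operations Research, 43*, 280–285.

Benati, S., García, S., & Puerto, J. (2017). Mixed integer linear programming and heuristic methods for feature selection in clustering. *Journal of the Operational Research Society*. doi:10.1080/01605682.2017.1398206.

Brusco, M. J. (2004). Clustering binary data in the presence of masking variables. *Psychological Methods, 9*, 510–523.

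Cohen, M. B., Elder, S., Musco, C., Musco, C., & Persu, M. (2015). Dimensionality reduction for k-means clustering and low rank approximation. In *Proceedings of STOC 2015*. arXiv:1410.6801.

Dahiya, Y., Fomin, F., Panolan, F., & Simonov, K. (2021). Fixed-parameter and approximation algorithms for PCA with outliers. *Proceedings of Machine Learning Research, 139*, 2341–2351.

de Carli Silva, M. K., Harvey, N. J. A., & Sato, C. M. (2016). Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms, 12*, Article 9.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM, 54*, Article 12.

Downey, R. G., & Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science, 141*, 109–131.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM, 45*, 634–652.

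Feldman, D., Monemizadeh, M., & Sohler, C. (2007). A PTAS for k-means clustering based on weak coresets. In *Proceedings of SoCG 2007*.

Inaba, M., Katoh, N., & Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proceedings of SoCG 1994*.

Kapralov, M., & Panigrahy, R. (2012). Spectral sparsification via random spanners. In *Proceedings of ITCS 2012*.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of computer computations* (pp. 85–103). New York, NY: Plenum.

Karthik C. S., & Minzer, D. (2026). *Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means*. arXiv:2611.14892.

Langberg, M., & Schulman, L. J. (2010). Universal ε-approximators for integrals. In *Proceedings of SODA 2010*.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Berlin: Springer.

Lee, Y. T., & Sun, H. (2015). Constructing linear-sized spectral sparsification in almost-linear time. In *Proceedings of FOCS 2015*.

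Marx, D. (2007). On the optimality of planar and geometric approximation schemes. In *Proceedings of FOCS 2007*.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., & Lynch, J. (2026). *ETH is dead, long live SH*. arXiv:2611.02650.

Papadimitriou, C. H., & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences, 43*, 425–440.

Stearns, R. E., & Hunt, H. B., III. (1990). Power indices and easier hard problems. *Mathematical Systems Theory, 23*, 209–225.
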